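# Exact results on the typical entropy of Nash equilibria in Gaussian two-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the Nash equilibria of a typical $\lfloor\lambda N\rfloor\times N$ bimatrix game whose Gaussian payoff matrices have correlation $\kappa\in(-1,1)$. For $\kappa<0$ we find an explicit fraction $p_*$ such that, with high probability, $|\kappa|^{-k+o(N)}$ equilibria use $k=\lfloor p_*N\rfloor$ strategies per player, and we determine their payoffs. At every other positive fraction, and at all positive fractions when $\kappa\ge0$, the annealed bound is too large by an exponential factor. The same is true of the total number of equilibria. The total typical entropy is obtained in two limits. For $\kappa<0$ and $\lambda\to\infty$ it tends to $\ln(1/|\kappa|)$. For square games with $\kappa=-1+\varepsilon$ it is $\varepsilon/2-\varepsilon^2/4+o(\varepsilon^2)$, and almost all equilibria pay the two players equally to leading order in $\varepsilon$.

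---

The Nash equilibrium [1] is the standard prediction for the outcome of a strategic conflict. How much it predicts depends on how many equilibria there are and on how much they differ. For games with many strategies these questions can be posed for random payoffs. The average number of equilibria must then be distinguished from the number in a typical game, because rare games may dominate the average.

A bimatrix game consists of two $M\times N$ matrices $A=(a_{ij})$ and $B=(b_{ij})$. The players choose probability vectors $x$ and $y$ and receive $\nu_x=x^TAy$ and $\nu_y=x^TBy$. The pair is a Nash equilibrium (NE) if neither player gains by deviating alone. In a generic game a NE is determined by the supports $I,J$ of $x,y$, and $|I|=|J|$. We write $\mathcal N_k$ for the number of NE with supports of size $k$, and $\mathcal N=\sum_k\mathcal N_k$.

Berg and Weigt [2] calculated the annealed entropy $N^{-1}\ln\mathbb E\mathcal N$ for correlated Gaussian payoffs, and used it to estimate the payoffs and support size of a typical NE. Berg [3] gave a non-rigorous replica-symmetric calculation of the typical, or quenched, entropy. McLennan and Berg [4] proved that the annealed entropy of uncorrelated square games tends to $0.2816\ldots$. For random Lotka–Volterra equations, replica calculations predict a "cavity matching point" at which the two entropies agree [5].

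In this Letter we prove that games with negatively correlated payoffs have exactly one such point, and we use it to obtain the typical entropy. We apply the second moment method to a Kac–Rice integral, as Subag did for spin glasses [6]. The main step is a triangular change of variables which bounds the second moment without any optimization over overlaps. It amounts to adding an Onsager reaction term, and its triangular form recalls Bolthausen's iterative conditioning [7]. Concentration is proved one constraint at a time, following work on the perceptron [8]. Our constraints include equalities, which we handle by a minimum modulus estimate for entire functions.

Fix $\lambda\ge1$ and $-1<\kappa<1$, and let $M=\lfloor\lambda N\rfloor$. The pairs $(a_{ij},b_{ij})$ are independent centred Gaussian vectors with unit variances and correlation $\kappa$. (The payoffs of [2] are $\sqrt N$ times ours.) "With high probability" (w.h.p.) refers to $N\to\infty$. For a standard Gaussian $Z$ put
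$$H(u)=\mathbb P(Z>u),\qquad m_j(u)=\mathbb E[(Z-u)^j\mid Z>u].$$
Integration by parts gives $m_2(u)+um_1(u)=1$. The conditional density of $Z-u$ is proportional to $e^{-ut-t^2/2}$ on $t>0$, so $m_2$ decreases strictly from $\infty$ to $0$. For $\kappa<0$ the equations
$$\lambda H(u_*)=H(v_*)=p_*,\qquad m_2(u_*)\,m_2(v_*)=\kappa^2\tag{1}$$
therefore have a unique solution, with $0<p_*<1$. In this case we write $r=|\kappa|$ and $\theta=\ln(1/r)$.

**Theorem 1.** *Let $-1<\kappa<0$.*

*(a) There is a constant $C$ such that $\mathbb E\mathcal N_k\le N^C|\kappa|^{-k}$ for all $k$ and all large $N$.*

*(b) For $k=\lfloor p_*N\rfloor$, w.h.p. $\ |\ln\mathcal N_k-k\theta|\le N^{9/10}$.*

*(c) For this $k$ and any $\eta>0$, w.h.p. all but an exponentially small fraction of these NE satisfy*
$$\Big|\sqrt k\,\nu_x-\frac{u_*\sqrt{m_2(v_*)}}{m_1(v_*)}\Big|<\eta,\qquad \Big|\sqrt k\,\nu_y-\frac{v_*\sqrt{m_2(u_*)}}{m_1(u_*)}\Big|<\eta .$$

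**Theorem 2.** *Let $-1<\kappa<1$ and let $P\subset(0,1]$ be compact, with $p_*\notin P$ if $\kappa<0$. There is $c>0$ such that w.h.p.*
$$\mathcal N_k\le e^{-cN}\,\mathbb E\mathcal N_k\quad\text{whenever }k/N\in P,\qquad\text{and}\qquad \mathcal N\le e^{-cN}\,\mathbb E\mathcal N .$$

In particular, a typical uncorrelated game does not attain the exponent of [4].

**Theorem 3.** *Fix $\eta>0$.*

*(a) If $-1<\kappa<0$ and $\lambda\ge\lambda_0(\kappa,\eta)$, then w.h.p. $|N^{-1}\ln\mathcal N-\theta|\le\eta$.*

*(b) If $\lambda=1$ and $\kappa=-1+\varepsilon$ with $0<\varepsilon<\varepsilon_0(\eta)$, then w.h.p.*
$$\Big|\frac1N\ln\mathcal N-\frac\varepsilon2+\frac{\varepsilon^2}4\Big|\le\eta\varepsilon^2 .$$
*Moreover, w.h.p. all but an exponentially small fraction of all NE have $k/N$ within $\eta\varepsilon$ of $(1-\varepsilon)/2$, and both $\sqrt N\nu_x$ and $\sqrt N\nu_y$ within $\eta\varepsilon$ of $\pi\varepsilon/\sqrt2$.*

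Below, $c,C$ are positive constants independent of $N$. We use $|\cdot|$ for Euclidean and Frobenius norms, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and maximum norms, and $\|\cdot\|$ for the operator norm.

We begin by writing the number of equilibria as an integral. A *configuration* $\omega=(x,y,s,t,u,v)$ consists of nonnegative vectors $x,y,s,t$ with supports $I,J,I^c,J^c$, where $|I|=|J|=k$, and two real numbers $u,v$. It is a NE if
$$Ay=U:=u\mathbf 1-s,\qquad B^Tx=V:=v\mathbf 1-t.\tag{2}$$
These equations are unchanged by rescaling $(x,t,v)$ or $(y,s,u)$. Unless stated otherwise we take $|x|=|y|=1$, so that $\nu_x=u/|y|_1$ and $\nu_y=v/|x|_1$. The Jacobian of (2) is then
$$\mathcal J=k\,|\det A^\circ|\,|\det B^\circ| ,$$
where $A^\circ:y^\perp\to\mathbf 1^\perp$ and $B^\circ:x^\perp\to\mathbf 1^\perp$ are the compressions of $A_{IJ}$ and $B_{IJ}^T$.

For $n\in\{1,2\}$ configurations of sizes $k_a$, collect the vectors as columns of matrices $X,Y,U,V$. Assume that $X$ and $Y$ have rank $n$. Write $X=\hat XR_x$ and $Y=\hat YR_y$, where $\hat X,\hat Y$ have orthonormal columns and $R_x,R_y$ are upper triangular with positive diagonal. Set
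$$\hat U=UR_y^{-1},\qquad \hat V=VR_x^{-1},\qquad\alpha=\hat X^T\hat U,\qquad\beta=\hat V^T\hat Y .$$
The only dependence between $A\hat Y$ and $B^T\hat X$ is the entrywise correlation of $\hat X^TA\hat Y$ with $\hat X^TB\hat Y$. Hence the density of $(AY,B^TX)$ at $(U,V)$ is
$$\rho(\omega)=\frac{\gamma_{R_y}(U)\,\gamma_{R_x}(V)}{(1-\kappa^2)^{n^2/2}}\,e^{\Psi(\alpha,\beta)},\qquad \Psi(\alpha,\beta)=\frac{\kappa|\alpha+\beta|^2}{4(1+\kappa)}-\frac{\kappa|\alpha-\beta|^2}{4(1-\kappa)} .\tag{3}$$
Here $\gamma_R$ is the density of a standard Gaussian matrix multiplied on the right by $R$. For a weight $w(\omega,A,B)\ge0$, the Kac–Rice formula [9] reads
$$\mathbb E\sum_{n\text{-tuples of NE}}w=\int\rho(\omega)\,\mathbb E\Big[w\prod_a\mathcal J_a\,\Big|\,\omega\Big]d\omega .\tag{4}$$
The conditioning is on (2), and the integral includes the sum over supports.

Scaling $(x,t,v)$ by $b$ produces a volume factor $b^N\,db$ and multiplies $\rho$ by $b^{-N}$, and similarly for $(y,s,u)$. For scale-invariant weights we may therefore evaluate (4) with Lebesgue measure on the *thickened* region, where all $|x^a|,|y^a|\in[\frac12,\frac32]$.

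**Lemma 1.** *For $n=1$ we have $\mathbb E[\mathcal J|\omega]\ge N^{-C}k!$. For $n\le2$ and $|\hat U|,|\hat V|\le2N$ we have $\mathbb E[\mathcal J_a^2|\omega]^{1/2}\le N^Ck_a!$.*

*Proof.* For $n=1$, choose an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^I$ in which all vectors but the first are orthogonal to $x$. Conditionally on $\omega$, the rows of $A^\circ$ are independent. All are standard Gaussian except the first, whose covariance is at least $1-\kappa^2$ times the identity. So $|\det A^\circ|$ is a product of chi variables $\chi_2\cdots\chi_{k-1}$ and the modulus of a conditionally Gaussian variable of variance at least $1-\kappa^2$. This gives $\mathbb E[\ln|\det A^\circ|\mid\omega]\ge\frac12\ln k!-C\ln N$. The same holds for $B^\circ$, and Jensen's inequality proves the first claim.

For the second claim, the conditioned $A$ is a standard Gaussian matrix plus a matrix of rank at most $4$, whose norm is $O(N)$ in every $L^m$. Laplace expansion bounds $|\det A^\circ|$ by a sum of $N^C$ terms. Each is at most a fourth power of that norm times a standard Gaussian determinant of order $j\le k_a$. Such a determinant has modulus $\chi_1\cdots\chi_j$ and $L^8$ norm at most $N^C\sqrt{j!}$. The same holds for $B^\circ$, and Hölder's inequality finishes the proof. ∎

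Now let $\kappa=-r<0$. For arbitrary $n\times n$ matrices $K,K'$ define
$$W=U+XK,\quad W'=V+YK',\quad\Gamma=R_xKR_y^{-1},\quad\Gamma'=R_yK'R_x^{-1},$$
$$D_+=r(\alpha+\beta)-(1-r)(\Gamma+\Gamma'^T),\qquad D_-=r(\alpha-\beta)+(1+r)(\Gamma-\Gamma'^T).$$
Since $WR_y^{-1}=\hat U+\hat X\Gamma$ and $W'R_x^{-1}=\hat V+\hat Y\Gamma'$, we have
$$\gamma_{R_y}(U)=\gamma_{R_y}(W)e^{\langle\alpha,\Gamma\rangle+|\Gamma|^2/2},\qquad \gamma_{R_x}(V)=\gamma_{R_x}(W')e^{\langle\beta,\Gamma'^T\rangle+|\Gamma'|^2/2}.$$
Completing the squares in $\alpha\pm\beta$ and using $\operatorname{tr}\Gamma\Gamma'=\operatorname{tr}KK'$ turns (3) into
$$\rho=\frac{\gamma_{R_y}(W)\,\gamma_{R_x}(W')}{(1-r^2)^{n^2/2}}\exp\Big\{\frac{\operatorname{tr}KK'}r-\frac{|D_+|^2}{4r(1-r)}+\frac{|D_-|^2}{4r(1+r)}\Big\}.\tag{5}$$

The last term can be removed. There is a unique pair of upper triangular $\Gamma,\Gamma'$ with positive diagonals such that
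$$D_-=0,\qquad\Gamma_{aa}\Gamma'_{aa}=rk_a .\tag{6}$$
Indeed, the entries of $D_-$ above the diagonal determine those of $\Gamma$, and the entries below determine those of $\Gamma'$. On the diagonal, $z\mapsto z-rk_a/z$ is a bijection from $(0,\infty)$ to $\mathbb R$. With this choice put
$$G=\hat U+\hat X\Gamma,\qquad G'=\hat V+\hat Y\Gamma' .$$
We call $o=(R_x,R_y,\alpha,\beta,u,v)$ the *order parameters* of the tuple; they determine $\Gamma,\Gamma'$ and $D_+$. A tuple is *admissible* if $|\hat U|,|\hat V|\le2N$ and $\|R_x^{-1}\|,\|R_y^{-1}\|\le N^8$.

**Proposition 2.** *Let $\kappa<0$ and let $\mathcal S$ be a set of admissible $n$-tuples with sizes $k_a$. Let $\mathcal S(o)$ consist of the matrix pairs within $N^{-100}$ of the pair $(G,G')$ of some tuple in $\mathcal S$ whose order parameters are within $N^{-100}$ of $o$. The expected number of tuples of NE in $\mathcal S$ is at most*
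$$N^C\,r^{-\sum_ak_a}\ \sup_o\ e^{-|D_+(o)|^2/(4r(1-r))}\ \gamma(\mathcal S(o)),\tag{7}$$
*where $\gamma$ is the standard Gaussian measure.*

*Proof.* By Lemma 1 it suffices to bound $\prod_ak_a!\int_{\mathcal S}\rho$ over the thickened region. There $(R_x,R_y,\alpha,\beta)$ ranges over a set of fixed dimension and polynomial diameter. Divide this set into polynomially many cells of diameter $N^{-C_1}$.

In each cell, fix the matrices $K,K'$ given by (6) at one reference point. They are upper triangular with positive diagonal, and $K_{aa}K'_{aa}=rk_a$. All matrices in (5), and the inverses of $R_x,R_y$, are polynomially bounded. For large $C_1$, replacing $R_x,R_y,D_\pm$ in (5) by their reference values therefore changes $\rho$ by a bounded factor. It also moves $(WR_y^{-1},W'R_x^{-1})$ so little that this pair stays within $N^{-100}$ of $(G,G')$.

Fix $u,v$. The columns of $W$ are
$$W^1=u^1\mathbf 1+K_{11}x^1-s^1,\qquad W^2=u^2\mathbf 1+K_{12}x^1+K_{22}x^2-s^2 .$$
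Taking positive and negative parts recovers first $(x^1,s^1)$ and then $(x^2,s^2)$. So the map to $W$ is injective on the union over all supports, with Jacobian $\prod_aK_{aa}^{k_a}$. The same applies to $W'$.

After this change of variables, the two Gaussian densities integrate to at most $\gamma(\mathcal S(o))$, where $o$ is the normalized reference value. Apart from the factor involving $D_+$, what remains is
$$\prod_ak_a!\;e^{k_a}\,(rk_a)^{-k_a}\le N^Cr^{-\sum_ak_a}.$$
Summing over cells and integrating over $|u|,|v|\le CN$ costs a polynomial factor. ∎

Thus, at the price of the prefactor in (7), we may regard the order parameters as fixed and $G,G'$ as standard Gaussian.

If $\|A\|,\|B\|\le N$, every single NE is admissible. This condition fails with probability at most $e^{-cN^2}$, and $\mathcal N\le2^{M+N}$. **Theorem 1(a) follows.**

The identity (5) also gives a lower bound. Call a NE *regular* if, when $x,y$ are scaled to be probability vectors, the nonzero entries of $x,y,s,t$ are at least $N^{-5}$ and $|x|_\infty,|y|_\infty\le(\ln N)/N$. Let $\mathcal N_k(\tau)$ count the regular NE of size $k$ which, in the same scaling, satisfy
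$$|By|_\infty\le\tau N^{-1/3},\qquad|A^Tx|_\infty\le\tau N^{-1/3}.\tag{8}$$

**Lemma 3.** *Let $\kappa<0$. If $\delta=|k/N-p_*|+N^{-1/2}$ is below a small constant, then*
$$\mathbb E\big[\mathcal N_k(1);\ \|A\|,\|B\|\le N\big]\ge N^{-C}r^{-k}e^{-CN\delta^2}.$$

*Proof.* Use (5) with $n=1$, $K=\sqrt{km_2(u_*)}$ and $K'=\sqrt{km_2(v_*)}$. By (1), $KK'=rk$. Take $(W,W',u,v)$ as coordinates, so that $x=(W-u\mathbf 1)_+/K$ and $s=(W-u\mathbf 1)_-$. Let $u$ range over the middle third of the gap between the $k$th and $(k+1)$th largest entries of $W$, and choose $v$ likewise.

On a set of $(W,W')$ of standard Gaussian measure at least $\frac12$, both gaps exceed $N^{-3}$ and
$$u=u_*+O(\delta),\qquad|W|^2=M+O(\sqrt N),\qquad|W|_\infty=O(\sqrt{\ln N}),$$
$$|x|=1+O(\delta),\qquad K|x|_1=km_1(u_*)+O(N\delta),$$
with the corresponding estimates for $W'$. These configurations are regular and lie in the thickened region. For them, $\gamma_{|y|}(W)\gamma_{|x|}(W')\ge e^{-CN\delta^2}\gamma_1(W)\gamma_1(W')$. Using $m_2(u)+um_1(u)=1$,
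$$\alpha=\frac{u|x|_1}{|x||y|}=\frac{K'}r-K+O(\sqrt N\delta),\qquad\beta=\frac Kr-K'+O(\sqrt N\delta).$$
Hence $D_+=O(\sqrt N\delta)$. The term containing $D_-$ in (5) is nonnegative, so over these configurations $k!\int\rho\ge N^{-C}r^{-k}e^{-CN\delta^2}$.

Normalize such a configuration to $|x|=|y|=1$ and condition on it. Then $By$ has mean $\kappa U+(\beta-\kappa\alpha)x$, whose entries are $O(\sqrt{\ln N})$, and its entries have variance at most one. Also $|y|_1\ge c\sqrt N$. The same holds for $A^Tx$, and the conditional means of $A,B$ have norm $O(\sqrt N)$. So (8) with $\tau=1$ and the norm bounds fail with conditional probability at most $e^{-N^{1/4}}$. Lemma 1 and the Cauchy–Schwarz inequality, applied in (4), finish the proof. ∎

Suppose $\|A\|,\|B\|\le N$. Then *a regular NE and any other NE form an admissible pair*. Indeed, $s=\max_i(Ay)_i\,\mathbf 1-Ay$, so $|y^1-y^2|<N^{-7}$ would give $J^2\supseteq J^1$ and $I^2\subseteq I^1$. Since $|I^a|=|J^a|$, the two NE would coincide. The same argument applies to $x$. As the vectors are nonnegative, the bounds on $R_x^{-1},R_y^{-1}$ follow.

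Fix $k=\lfloor p_*N\rfloor$. Proposition 2, Lemma 3 and the Paley–Zygmund inequality now give
$$\mathbb P\big(\mathcal N_k(1)\ge N^{-C}r^{-k}\big)\ge N^{-C}.\tag{9}$$

To pass from (9) to a typical game, we study the effect of one row of $A$. Dropping the equation of a row in $I$ leaves a segment of solutions, and restoring it intersects this segment with a random hyperplane. The next lemma controls the number of such intersections.

**Lemma 4.** *Fix $C_0,c_0,\varrho,d>0$ and put $Q=C_0N^{1/6}$. Consider finitely many segments, of total length $L>0$, in*
$$\Big\{(\hat y,z)\in\mathbb R^N\times\mathbb R:\ \textstyle\sum_j\hat y_j=\sqrt N,\ |\hat y|^2\le C_0\ln N,\ |z|\le Q\Big\}.$$
*Suppose every ball of radius $\varrho$ in $\mathbb R^N$ meets the projections of at most $Le^{-c_0N}$ segments. Let $\mathcal C$ be the number of segments meeting $\{g\cdot\hat y+z=0\}$, where $g$ is standard Gaussian. With probability $1-O(N^{-d})$,*
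$$|\ln(\mathcal C/L)|\le CN^{1/3}\ln^3N .$$
*The bound $\mathbb E\mathcal C\le L$ holds without the assumption on balls.*

*Proof.* Cut each segment into at most $N$ pieces of length $\ell_j\le\varrho/3$. Almost surely this leaves $\mathcal C$ unchanged. Write $g=g'+t\mathbf 1/\sqrt N$ with $g'\perp\mathbf 1$. The hyperplane becomes $t=\xi$, where $\xi=-g'\cdot\hat y-z$.

The slope $\xi_j'$ of $\xi$ along piece $j$, with respect to arclength, is Gaussian with second moment one. Integrating first over $t$ gives $\mathbb E\mathcal C\le\sum_j\ell_j\mathbb E|\xi'_j|\le L$. Markov's inequality yields the upper bound on $\mathcal C$.

For the lower bound define
$$f=\sum_jf_j,\qquad f_j(t)=|\xi_j'|\,1\{t\in\xi(\text{piece }j)\}.$$
Then $f(t)\le(1+|g|)\mathcal C$, and the Fourier transform of $f$ is the arclength integral $\hat f(\zeta)=\int\xi'^2e^{i\zeta\xi}d\ell$. Let $f_\Omega$ be the part of $f$ with frequencies $|\zeta|\le\Omega:=Q\ln^2N$.

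Call two pieces *near* if their projections come within $\varrho/3$. For pieces which are not near, Gaussian integration gives $|\mathbb E\hat f_j(\zeta)\overline{\hat f_l(\zeta)}|\le C\ell_j\ell_le^{-c\zeta^2}$. Each piece is near at most $NLe^{-c_0N}$ pieces, and $\mathbb E\int f_j^2=\ell_j\mathbb E|\xi'_j|^3\le C\ell_j$. By Plancherel's theorem, using Cauchy–Schwarz on the near pairs,
$$\mathbb E\int(f-f_\Omega)^2\le CL^2\big(e^{-c\Omega^2}+Ne^{-c_0N}\big).$$

We also have $\mathbb E\int f=L$ and $\mathbb E\int_{|t|>2Q}f\le CLe^{-cQ^2/\ln N}$. Since $\mathbb P(|\xi'_j|<N^{-d})\le CN^{-d}$, pieces with such a small slope carry more than half the length only with probability $O(N^{-d})$. So with probability $1-O(N^{-d})$ over $g'$,
$$\int(f-f_\Omega)^2\le L^2e^{-c\Omega^2},\qquad\int f\le N^dL,\qquad\int_{-2Q}^{2Q}f\ge\tfrac14N^{-2d}L.\tag{10}$$
In that case $f_\Omega$ is entire, $|f_\Omega(w)|\le\Omega N^dLe^{\Omega|\operatorname{Im}w|}$, and $|f_\Omega(t_0)|\ge N^{-2d-1}L$ for some $t_0\in[-2Q,2Q]$.

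We use Cartan's estimate [10]. If $\phi$ is holomorphic on $|w|\le2eR$, $\phi(0)=1$ and $0<b<1$, then
$$\ln|\phi(w)|\ge-\Big(2+\ln\frac{3e}{2b}\Big)\ln\max_{|w'|=2eR}|\phi(w')|$$
for $|w|\le R$, outside discs whose radii sum to at most $4bR$.

Apply this to $f_\Omega(t_0+w)/f_\Omega(t_0)$ with $R=4Q$ and $b=N^{-d-1}$. It gives $|f_\Omega|\ge Le^{-CQ^2\ln^3N}$ on $[-2Q,2Q]$, outside a set of measure $O(N^{-d})$. Since $\Omega^2=Q^2\ln^4N$, the first bound in (10) transfers this estimate to $f$. Finally, $t$ is a standard Gaussian independent of $g'$. ∎

The next lemma supplies the assumption on balls. Let $A'$ be $A$ with row $i$ deleted. Say that $\hat y\ge0$ *belongs to* $(I,J)$ if $\sum_j\hat y_j=\sqrt N$, the support of $\hat y$ is $J$, and the entries of $A'\hat y$ are maximal exactly on $I\setminus\{i\}$.

**Lemma 5.** *For every $\sigma>0$ there is $\varrho>0$ such that, with probability at least $1-e^{-cN}$, the vectors in any ball of radius $\varrho$ belong to at most $e^{\sigma N/2}$ support pairs of size $k=\lfloor p_*N\rfloor$.*

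*Proof.* We may assume $\|A'\|\le3\sqrt M$. Fix small $\delta,b>0$. For $\hat y$ belonging to $(I,J)$, call a column $j\in J$ *marginal* if $\hat y_j\le b/\sqrt N$. Call a row of $A'$ outside $I$ marginal if its slack below the maximum is at most $b$.

Suppose there are more than $\delta N$ marginal indices. Delete the marginal columns from $J$ and add the marginal rows to $I\setminus\{i\}$, obtaining $J',I'$. Since $|\hat y|\ge1$, the projection of $A_{I'J'}$ onto $\mathbf 1^\perp$ has least singular value at most $8b\sqrt M$. For fixed $I',J'$ this is a standard Gaussian matrix with $|J'|$ columns and $m\ge|J'|+\delta N-2$ rows. A $b$-net of the unit sphere bounds the probability by $(3/b)^{|J'|}C^Mb^m$. For $b$ small in terms of $\delta$, a union bound excludes all choices of $I',J'$.

Now take two vectors in one ball, belonging to $(I,J)$ and $(\tilde I,\tilde J)$. Each maximum is attained on at least $k-1$ rows, so the two maxima differ by at most $C\varrho$. The slack vectors thus differ by at most $C\varrho\sqrt N$. It follows that
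$$|J\setminus\tilde J|,\ |\tilde I\setminus I|\le1+\delta N+C\varrho^2N/b^2 .$$
All four sets have size $k$. Choosing $\delta$, then $b$, then $\varrho$ small leaves at most $e^{\sigma N/2}$ possibilities for $(\tilde I,\tilde J)$. ∎

**Proof of Theorem 1(b).** Put $\sigma=p_*\theta/2$ and $\Delta=N^{-2/3}\ln^2N$, and define
$$F=\max_{\tau=1,\,1+\Delta,\,1+2\Delta,\ldots}\Big\{\ln\max\big(\mathcal N_k(\tau),e^{\sigma N}\big)-(\lambda+1)N(\tau-1)\Big\}.$$
Then $0\le F\le CN$, and only $\tau\le2$ matters. Define $\mathcal N^i_k(\tau)$ and $F^i$ in the same way, but omit the contribution of row $i$ to $A^Tx$ in (8). If all $|a_{ij}|\le\ln N$, this changes the required $\tau$ by at most $\Delta$. Hence $|F-F^i|\le CN^{1/3}\ln^2N$.

Condition on $B$ and $A'$, and assume that $\|A'\|\le3\sqrt M$ and that the conclusion of Lemma 5 holds. Row $i$ of $A$ is $\kappa B_i+\sqrt{1-\kappa^2}\,g$, with $g$ an independent standard Gaussian vector. All conditions on $(x,t,v)$ in $\mathcal N_k^i(\tau)$ are now decided; keep the support pairs which satisfy them. With $y$ a probability vector, use the coordinates
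$$\hat y=\sqrt N\,y,\qquad z=\sqrt N\,(\kappa B_i\cdot y-u)/\sqrt{1-\kappa^2}.$$
Regularity gives $|\hat y|^2\le\ln N$. The equations in the other rows give $\sqrt N|u|\le C|\hat y|$, so (8) implies $|z|\le CN^{1/6}$. There are two cases.

- If $i\in I$, the conditions not involving $g$ define a segment, possibly empty. The pair is counted exactly when this segment meets $\{g\cdot\hat y+z=0\}$. Let $L_1$ be the total length of these segments.
- If $i\notin I$, they define at most one point. The remaining condition is $g\cdot\hat y+z'\le0$, where $z'$ is $z$ shifted by the required margin. Let $L_0$ be the number of these points. Their contribution is at most $L_0$, and at least the number of unit segments $\{\hat y\}\times[z',z'+1]$ which meet the hyperplane.

For each of the two families, use Lemma 4 if its length exceeds $e^{\sigma N}$, and the first moment bound otherwise. For any fixed $d$, with probability $1-O(N^{-d})$ and for all relevant $\tau$,
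$$\ln\max\big(\mathcal N^i_k(\tau),e^{\sigma N}\big)=\ln\max\big(L_0,L_1,e^{\sigma N}\big)+O(N^{1/3}\ln^3N).$$
The main term on the right depends only on $(B,A')$. So for every fixed $m\ge2$,
$$\|F-\mathbb E[F|B,A']\|_{L^m}\le C_mN^{1/3}\ln^3N .$$

Let $\Pi_A,\Pi_B$ denote conditional expectation given $A$ and given $B$. The rows of $A$ are independent given $B$, so Burkholder's inequality for the martingale revealing them gives
$$\|F-\Pi_BF\|_{L^m}\le C_mN^{5/6}\ln^3N.$$
Exchanging the players gives the same bound for $F-\Pi_AF$. Both operators contract $L^m$, whence
$$\|F-(\Pi_A\Pi_B)^jF\|_{L^m}\le C_m\,jN^{5/6}\ln^3N .$$
By the Hermite expansion, $\Pi_A\Pi_B$ has norm at most $r$ on centred functions in $L^2$. Since $0\le F\le CN$, taking $j$ to be a large multiple of $\ln N$ makes $\|(\Pi_A\Pi_B)^jF-\mathbb EF\|_{L^m}\le1$.

Thus $\mathbb P(|F-\mathbb EF|>N^{6/7})$ decays faster than any power of $N$. Comparison with (9) gives $\mathbb EF\ge k\theta-2N^{6/7}$. So w.h.p. $F>\sigma N$, and
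$$\ln\mathcal N_k(2)\ge F\ge k\theta-3N^{6/7}.\tag{11}$$
The upper bound follows from part (a) and Markov's inequality. ∎

We next show why (1) singles out the only point at which the annealed bound is attained. At any other point, the equilibria dominating the average force atypical row or column sums of the payoff matrices. Here $\kappa$ may have either sign.

Let $\mathcal X$ be the space of probability laws on $[0,\infty)$ with second moment at most one. It is weakly compact, and the mean $\bar\mu$ is continuous on it. The *profile* of a configuration is $(\mu,\mu',u,v)$, where $\mu,\mu'\in\mathcal X$ are the empirical laws of $(\sqrt k\,x_i)_{i\in I}$ and $(\sqrt k\,y_j)_{j\in J}$.

If $x$ is uniform on the positive part of the unit sphere of $\mathbb R^k$, then $\mu$ satisfies a large deviation principle on $\mathcal X$. Its speed is $k$ and its good rate function is
$$\mathcal I(\mu)=\tfrac12\ln(\pi e/2)-\operatorname{Ent}(\mu),$$
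where $\operatorname{Ent}$ is differential entropy. This is [11, Theorem 6.6], after taking absolute values.

Integrate (3) over $s$ and $t$. Up to polynomial factors, $k!\int\rho$ equals
$$\binom Mk\binom Nk4^{-k}\ \mathbb E_{x,y}\iint e^{-k(u^2+v^2)/2+k\Psi(u\bar\mu,v\bar\mu')}H(-u)^{M-k}H(-v)^{N-k}\,du\,dv,$$
with $x,y$ independent and uniform as above. For $k/N\to p\in(0,1]$ the corresponding exponent is
$$\Sigma_p(\mu,\mu',u,v)=S_\lambda(\mu,u)+S_1(\mu',v)+p\,\Psi(u\bar\mu,v\bar\mu'),\tag{12}$$
$$S_\lambda(\mu,u)=\lambda h(p/\lambda)-p\ln2-p\,\mathcal I(\mu)-pu^2/2+(\lambda-p)\ln H(-u),$$
where $h$ is the binary entropy. By Varadhan's lemma, a compact set of profiles contributes at most $\exp(N\max\Sigma_p+o(N))$, the maximum being over that set. The corresponding lower bound and Lemma 1 give
$$\liminf N^{-1}\ln\mathbb E\mathcal N_k\ge\sup\Sigma_p.\tag{13}$$

Let $\mathcal G$ be the event that $\|A\|,\|B\|\le3\sqrt M$ and that the empirical laws of $A\mathbf 1/\sqrt N$ and $B^T\mathbf 1/\sqrt M$ are within Lévy distance $1/\ln N$ of the standard Gaussian. It holds w.h.p. For $\kappa<0$, the *matching profile* is $(\mu_{u_*},\mu_{v_*},u_*,v_*)$, where $\mu_u$ is the law of $(Z-u)/\sqrt{m_2(u)}$ given $Z>u$.

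**Proposition 6.** *Let $k/N\to p\in(0,1]$ along a sequence, and let $\mathcal F$ be a closed set of profiles. If $\kappa<0$ and $p=p_*$, assume that $\mathcal F$ omits the matching profile. Let $\mathcal N_k^{\mathcal F}$ count the NE of size $k$ with profile in $\mathcal F$. Then for some $c>0$ and all large $N$,*
$$\mathbb E[\mathcal N_k^{\mathcal F};\mathcal G]\le e^{-cN}\,\mathbb E\mathcal N_k .$$

*Proof.* Suppose that along a subsequence the ratio of the two expectations is $e^{-o(N)}$. Only configurations with $|U|,|V|\le3\sqrt M$ contribute, and for these $u,v$ are bounded. Lemma 1 gives
$$\mathbb E[\mathcal J1_{\mathcal G}|\omega]\le N^Ck!\,\mathbb P(\mathcal G|\omega)^{1/2},\qquad k!\int\rho\le N^C\,\mathbb E\mathcal N_k .$$
So there are sets of such configurations, with profiles in $\mathcal F$ and $\mathbb P(\mathcal G|\omega)\ge e^{-o(N)}$, on which $k!\int\rho\ge e^{-o(N)}\mathbb E\mathcal N_k$. By Varadhan's upper bound, (13), compactness and upper semicontinuity, we can choose configurations from these sets whose profiles converge along a subsequence to a global maximizer $(\mu,\mu',u,v)\in\mathcal F$ of $\Sigma_p$. Its rates $\mathcal I$ are finite, so $\bar\mu,\bar\mu'>0$.

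Put $b=|y|_1/\sqrt N$, which has a positive limit. Decompose $\mathbf 1$ along $y$ and $y^\perp$. Conditionally on $\omega$, the vector $A\mathbf 1/\sqrt N$ is then Gaussian with covariance $(1-b^2)(\mathrm{Id}-\kappa^2xx^T)$ and mean $bW$, where
$$W=U+Kx,\qquad K=\kappa\Big(\frac{V\cdot\mathbf 1}{|y|_1}-v|y|_1\Big)=O(\sqrt N).\tag{14}$$
Its empirical characteristic function at a fixed $\zeta$ has conditional mean
$$e^{-\zeta^2(1-b^2)/2}\,\frac1M\sum_je^{i\zeta bW_j}+o(1).$$
By Gaussian concentration, any fixed deviation from this mean has probability at most $e^{-cN}$. Since $\mathbb P(\mathcal G|\omega)\ge e^{-o(N)}$, the empirical law of $W$ converges to the standard Gaussian. The same holds for the analogous vector $W'=V+K'y$. First moments converge too, because second moments are bounded.

Pass to a subsequence on which $K/\sqrt k$ converges. We have $W_i=u+Kx_i$ on $I$ and $W_i<u$ off $I$. A Gaussian is unbounded above, so the limit of $K/\sqrt k$ is positive. Hence $Kx=(W-u\mathbf 1)_+$ and $\lambda H(u)=p$, and $\mu$ is a dilation of $\mu_u$.

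The second moment of $\mu$ equals one. Otherwise, mixing in a little of the exponential law with the same mean would keep $\mu$ in $\mathcal X$ and increase its entropy, contradicting maximality. Thus $\mu=\mu_u$ and $K^2/k\to m_2(u)$. Likewise $H(v)=p$, $\mu'=\mu_v$ and $K'^2/k\to m_2(v)$.

Finally, $W'\cdot\mathbf 1=o(N)$ turns (14) into $K=-\kappa(K'+v|y|_1)+o(\sqrt N)$. Multiply by $K'/k$ and use $K'|y|_1/k\to m_1(v)$:
$$\sqrt{m_2(u)m_2(v)}=-\kappa\big(m_2(v)+vm_1(v)\big)=-\kappa .$$
So $\kappa<0$, equations (1) hold, and the limit is the matching profile. This is a contradiction. ∎

**Proof of Theorem 1(c).** Apply Proposition 6 to the complement of an open neighbourhood of the matching profile. By Markov's inequality and parts (a) and (b), w.h.p. this complement contains an exponentially small fraction of the NE of size $k$. The payoffs are given by $\sqrt k\,\nu_x=u/\bar\mu'$ and $\sqrt k\,\nu_y=v/\bar\mu$. ∎

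**Proof of Theorem 2.** The first claim follows from Proposition 6, compactness of $P$ and Markov's inequality.

For the second we need $\mathbb E\mathcal N$ to grow exponentially. If $\kappa<0$, Lemma 3 with $k/N$ slightly above $p_*$ gives
$$\mathbb E\mathcal N\ge e^{N(p_*\theta+c)}.\tag{15}$$
If $\kappa\ge0$, take half-Gaussian $\mu,\mu'$ and $\lambda H(u)=H(v)=p$ in (12), with $p$ small. Then $S_\lambda=p\ln\big(e^{-u^2/2}/(2H(u))\big)>0$, and likewise $S_1>0$. Also $\Psi\ge0$, since $u/v\to1$ as $p\to0$. Now apply (13).

For small $\delta$, the number of support pairs with $k\le\delta N$ is therefore exponentially smaller than $\mathbb E\mathcal N$. If $\kappa<0$, the same holds for the expected number of NE with $|k/N-p_*|\le\delta$, by Theorem 1(a) and (15). The first claim covers all remaining $k$. ∎

We turn to the two limits in which the matching point determines the total entropy. Theorem 1 shows that w.h.p.
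$$p_*\theta-o(1)\le N^{-1}\ln\mathcal N\le\theta+o(1).$$
As $\lambda\to\infty$, (1) forces $u_*\to\infty$, hence $m_2(v_*)\to\infty$ and $p_*\to1$. **This proves Theorem 3(a).** Near the zero-sum limit we show instead that almost all equilibria lie close to those at the matching point.

**Proof of Theorem 3(b).** Since $m_2(u)=1-\sqrt{2/\pi}\,u+O(u^2)$, equations (1) give
$$u_*=v_*=\varepsilon\sqrt{\pi/2}+O(\varepsilon^2),\qquad p_*=\frac{1-\varepsilon}2+O(\varepsilon^2),\qquad p_*\theta=\frac\varepsilon2-\frac{\varepsilon^2}4+O(\varepsilon^3).\tag{16}$$
In this proof $c,C$ do not depend on $\varepsilon$, and $o(\cdot)$ refers to $\varepsilon\to0$ after $N\to\infty$. We work on the event $\|A\|,\|B\|\le3\sqrt N$. A family of $n$-tuples is *negligible* if its expected size is exponentially smaller than $r^{-np_*N}$. All probabilities below refer to the Gaussian measure in (7), with the order parameters fixed. The tolerance $N^{-100}$ affects none of the estimates.

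*Step 1: single equilibria.* Let $k=(\frac12+\delta)N$ with $\delta\ge\varepsilon$, and take $n=1$. Exactly $k$ entries of $G$ exceed $u$, and $|(G-u\mathbf 1)_+|=\Gamma$. Since $\Gamma\Gamma'=rk$, we may assume by symmetry that $\Gamma^2\le k$.

Put $w=-\frac34\sqrt{2\pi}\,\delta$. Then $H(w)\le\frac12+\frac34\delta$, and by convexity $\mathbb E(Z-w)_+^2\ge\frac12+\frac32\delta$. If $u\ge w$, at least $k$ entries of $G$ exceed $w$. If $u<w$, then $|(G-w\mathbf 1)_+|^2\le k$. Each event has probability at most $e^{-c\delta^2N}$.

By (7), the NE with $k/N>\frac12+C\varepsilon$ are negligible. By Theorem 1(a), so are those with $k/N<\frac12-C\varepsilon$. For the remaining sizes, $r^{-k}\le r^{-p_*N}e^{C\varepsilon^2N}$. Consequently, *any event that costs a factor $e^{-C'\varepsilon^2N}$ in (7), with $C'$ large, can be discarded*. For small $\varepsilon$ this includes events of probability $e^{-c\varepsilon N}$ or $e^{-cN}$. In particular, the law of large numbers for $G,G'$ lets us assume $u,v=o(1)$ and
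$$|x|_1,\ |y|_1=\sqrt{N/\pi}\,(1+o(1)).\tag{17}$$

*Step 2: pairs are close.* A *reference* NE is a regular NE of size $k_1=\lfloor p_*N\rfloor$ which satisfies (17) and has $|u-u_*|,|v-u_*|\le\varepsilon^2$. By (11) and Proposition 6, w.h.p. their number is $r^{-p_*N}$ up to a subexponential factor.

Pair a reference NE (index 1) with any other NE retained in Step 1 (index 2). This pair is admissible. Put $q_x=x^1\cdot x^2$ and $\delta_x=\sqrt{1-q_x^2}$, and define $q_y,\delta_y$ likewise. By (6), the entries of $\Gamma,\Gamma'$ are $O(\sqrt N)$ and their diagonal entries are at least $c\sqrt N$. The factor involving $D_+$ in (7) lets us assume $|D_+|\le C\varepsilon^{3/2}\sqrt N$, and hence $|\alpha+\beta|\le C\varepsilon\sqrt N$.

Let $c_x=|x^2|_1/|x^1|_1$ and $c_y=|y^2|_1/|y^1|_1$; both are $1+o(1)$. The vectors $x^2-c_xx^1$ and $y^2-c_yy^1$ have zero sum. By (17), their norms are at most $C\delta_x$ and $C\delta_y$. From (2),
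$$(x^2-c_xx^1)^TA(y^2-c_yy^1)=c_y\,x^2\cdot s^1+c_x\,x^1\cdot s^2,$$
and the corresponding expression for $B$ is also nonnegative. Adding them gives
$$x^2\cdot s^1\le C\varepsilon\sqrt N\,\delta_x\delta_y .\tag{18}$$

Set $a=(u^2-q_yu^1)/\delta_y$, and define $a'$ likewise for the other player. The second column of $\hat U$ is at least $a$ on $I^2$ and at most $a$ on $I^1$, so $|a|\le C$. The columns $g,\tilde g$ of $G$ are
$$g_i=u^1-s_i^1+\Gamma_{11}x^1_i,\qquad \tilde g_i=a-\frac{s_i^2-q_ys_i^1}{\delta_y}+\Gamma_{12}x_i^1+\Gamma_{22}\frac{x_i^2-q_xx_i^1}{\delta_x}.\tag{19}$$

Suppose $\delta_y\ge\varepsilon$. Except with probability $e^{-c\varepsilon N}$, at least $c\delta_yN$ rows satisfy $\delta_y\le u^1-g_i\le2\delta_y$ and $\tilde g_i\ge a+3$. By (19), each of them has $s^1_i\ge\delta_y$ and $x_i^2\ge\delta_x/\Gamma_{22}$. Thus $x^2\cdot s^1\ge c\sqrt N\delta_x\delta_y^2$. Comparing with (18), and repeating the argument for the other player, we obtain
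$$\delta_x,\ \delta_y\le C\varepsilon .$$

*Step 3: close pairs have the same payoffs and size.* By (19),
$$\begin{aligned}i\in I^2\setminus I^1&\iff 0<u^1-g_i<\delta_y(\tilde g_i-a)/q_y,\\ i\in I^1\setminus I^2&\iff0<g_i-u^1<\frac{\delta_x\Gamma_{11}\,(a-\tilde g_i)}{q_x\Gamma_{22}-\delta_x\Gamma_{12}} .\end{aligned}\tag{20}$$
Both events have probability $O(\varepsilon)$ in each row, so we may assume $|I^1\triangle I^2|\le C\varepsilon N$.

The vector $(x^2-q_xx^1)/\delta_x$ has unit length. With the bounded number $b=\Gamma_{12}/\Gamma_{11}$, (19) therefore gives
$$\Gamma_{22}^2\ge\sum_{i\in I^1\cap I^2}\big(\tilde g_i-a-b(g_i-u^1)\big)^2\ge\frac N2\Big(1+\Big(1-\frac2\pi\Big)a^2-o(1)\Big).$$
For the last inequality, truncate the summands at a large constant, apply Hoeffding's inequality to the sum over $\{i:g_i>u^1\}$, and use $\mathbb E(a+b|Z|)^2\ge(1-2/\pi)a^2$. The same bound holds for $\Gamma'_{22}$ and $a'$. But $\Gamma_{22}\Gamma'_{22}=rk_2=\frac N2(1+o(1))$. Hence
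$$a,a'=o(1),\qquad\Gamma_{22},\ \Gamma'_{22}=\sqrt{N/2}\,(1+o(1)).$$
In particular $u^2,v^2=u_*+o(\varepsilon)$.

The law of large numbers also gives $\Gamma_{11}=|(g-u^1\mathbf 1)_+|=\sqrt{N/2}\,(1+o(1))$. The two events in (20) thus have probabilities $\delta_y/(2\pi)+o(\varepsilon)$ and $\delta_x/(2\pi)+o(\varepsilon)$. For any fixed $\eta'>0$, a deviation of $\eta'\varepsilon N$ in either count has probability at most $e^{-c(\eta')\varepsilon N}$. So outside a negligible family,
$$\frac{k_2-k_1}N=\frac{\delta_y-\delta_x}{2\pi}+o(\varepsilon).$$
Counting columns instead of rows gives the same formula with $\delta_x$ and $\delta_y$ exchanged. Adding the two yields $k_2-k_1=o(\varepsilon)N$.

We have shown that the pairs whose second member violates
$$|k/N-p_*|,\ |u-u_*|,\ |v-u_*|\le\eta'\varepsilon\tag{21}$$
are negligible, for any fixed $\eta'>0$ and small $\varepsilon$. Apply Markov's inequality and divide by the number of reference NE. Together with Step 1, this shows that w.h.p. the NE violating (17) or (21) are exponentially fewer than $r^{-p_*N}$.

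By Theorem 1, the entropy of the remaining NE lies asymptotically between $p_*\theta$ and $(p_*+\eta'\varepsilon)\theta$. The claims now follow from (16), (17) and the formulas $\nu_x=u/|y|_1$, $\nu_y=v/|x|_1$. ∎

For comparison, a formal expansion of the annealed exponent (12) about the zero-sum solution gives the entropy $\varepsilon/2-3\varepsilon^2/16$ and the support fraction $\frac12-\frac38\varepsilon$. The typical values in Theorem 3(b) are $\varepsilon/2-\varepsilon^2/4$ and $\frac12-\frac12\varepsilon$.

In conclusion, for Gaussian games with $-1<\kappa<1$ we have determined at which positive support fractions the annealed entropy describes a typical game. There is exactly one if $\kappa<0$, with entropy $p_*\ln(1/|\kappa|)$, and there is none if $\kappa\ge0$. This point also yields the total entropy for very unequal numbers of strategies and near the zero-sum limit. We have not determined the total typical entropy for general $\kappa$ and $\lambda$, nor shown that it converges, and for $\kappa\ge0$ we obtain only upper bounds on it. Natural next steps are to test the formula of [3] rigorously and to treat non-Gaussian payoffs.

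---

[1] J. Nash, Ann. Math. **54**, 286 (1951).

[2] J. Berg and M. Weigt, Europhys. Lett. **48**, 129 (1999); arXiv:cond-mat/9905076.

[3] J. Berg, Phys. Rev. E **61**, 2327 (2000); arXiv:cond-mat/9910357.

[4] A. McLennan and J. Berg, Games Econ. Behav. **51**, 264 (2005).

[5] V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner, arXiv:2212.01837; V. Ros, F. Roy, G. Biroli and G. Bunin, arXiv:2304.05284; T. Louis-Sarrola and V. Ros, arXiv:2602.10856.

[6] E. Subag, Ann. Probab. **45**, 3385 (2017).

[7] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[8] M. Talagrand, Random Struct. Algorithms **14**, 199 (1999); C. Xu, Ann. Probab. **49**, 2399 (2021); S. Nakajima and N. Sun, *Sharp threshold sequence and universality for Ising perceptron models*, Proc. SODA (2023).

[9] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chapter 6.

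[10] B. Ya. Levin, *Distribution of Zeros of Entire Functions* (AMS, 1980), Chapter I, Theorem 11.

[11] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **120**, 1 (2001); see also S. S. Kim and K. Ramanan, arXiv:1509.05442.
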